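# A SHORT PROOF OF THE LOGICAL CHARACTERIZATION OF AGGREGATE-COMBINE NETWORKS, WITH A CORRECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Logic gives a readable account of what graph neural networks (GNNs) can compute. The main theorem of Xu (2025) attaches a set of formulas to every architecture built from aggregation and combination, and asserts five conditions linking the formulas to the networks. As stated, over finite graphs, the theorem is false: one direction of its third condition fails already for one message-passing layer followed by a readout. We prove all the other assertions at full strength. We also prove the remaining direction, for every architecture, when "captures" refers to all countable graphs. The proof consists of two short inductions and one application of compactness. For finite graphs we give an exact replacement for the false assertion, and we show that no logic with boundedly many variables can restore it.

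## 1 INTRODUCTION

Most GNNs compute representations of nodes or node tuples by alternately aggregating and combining earlier representations. For message passing neural networks (MPNNs), Barceló et al. (2020) showed that the first-order properties computed in this way are exactly those of graded modal logic. Xu (2025, Theorem 3) proposed an extension to arbitrary architectures, in which each aggregation becomes a counting quantifier and each combination becomes a Boolean operation.

The argument given there uses eight lemmas. Its hardest step is the claim that every first-order formula captured by a network belongs to the associated logic, and this claim is false over finite graphs. For networks with global readout, the failure already follows from Barceló et al. (2020) and, in a stronger form, from Hauke & Wałęga (2025). **The theorem therefore has no proof at its literal strength.** Our aim is a simple proof of a correct version that keeps every architecture and every choice of functions.

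**Contributions.** We keep the networks, the formulas and the five conditions, and change only the class of graphs on which a network must agree with a formula in order to capture it (Theorem 2). The complete proof is in Appendices B.1–B.3. It uses no games, unravellings, locality theorems or saturated models. Its only outside ingredients are the compactness and Löwenheim–Skolem theorems. Section 4, on which the proof does not depend, shows why a correction is needed and what remains true on finite graphs.

## 2 BACKGROUND

**Notations and definitions.** Write $[n]=\{1,\dots,n\}$, and write $\{\!\{\cdot\}\!\}$ for multisets. Graphs are nonempty and directed, may have loops, and carry node and edge labels from fixed finite sets. (Xu's proof also assumes finitely many labels.) *Countable* means finite or countably infinite. The *order* of a node tuple is its length. A tuple always comes with its graph, so a tuple of order $0$ stands for the graph itself.

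The *atomic type* $\mathbf{atp}(\mathbf u)$ records the equalities, edges and labels among the entries of $\mathbf u$. Each order has finitely many atomic types, and each is defined by a quantifier-free formula.

**First-order logic.** FOC is first-order logic with equality and with the quantifiers $\exists^{\ge m}\mathbf v$, read "for at least $m$ tuples $\mathbf v$". These quantifiers abbreviate ordinary first-order formulas. We use compactness and the Löwenheim–Skolem theorem in the following combined form: *in a countable, possibly many-sorted, language, a set of sentences has a countable model if each of its finite subsets has a model.*

**Aggregate-combine networks.** A *scheme* is a list of gates $1,\dots,K$. Gate $i$ has an order $r_i\ge0$ and computes a function on $r_i$-tuples in one of three ways, where $j,k<i$:

$$
\begin{aligned}
\chi_i(\mathbf u)&=\mathrm{INIT}_i(\mathbf{atp}(\mathbf u)),\\
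\chi_i(\mathbf u)&=\mathrm{COM}_i(\chi_j(\mathbf u),\chi_k(\mathbf u)),\\
\chi_i(\mathbf u)&=\mathrm{AGG}_i(\{\!\{\chi_j(\mathbf v)\mid \mathbf v\in\mathcal N_i(\mathbf u)\}\!\}).
\end{aligned}
$$

The neighborhood $\mathcal N_i(\mathbf u)$ is the set of $r_j$-tuples $\mathbf v$ that satisfy a fixed first-order formula $\nu_i(\mathbf u,\mathbf v)$. Xu writes this formula as $\mathbf 1_{\mathbf v\in\mathcal N_i(\mathbf u)}$.

A *network* is any choice of the functions $\mathrm{INIT}_i,\mathrm{COM}_i,\mathrm{AGG}_i$. We let $\mathrm{AGG}_i$ act on countable multisets. This changes nothing on finite graphs, because a function on finite multisets can be extended arbitrarily. Let $\mathcal X$ be the set of all outputs $\chi_K$ with values in $\{\mathbf{true},\mathbf{false}\}$.

Two examples will be used. Each starts with an INIT gate and repeats the layer

$$\chi^{(l+1)}(\mathbf u)=\mathrm{COM}^{(l)}\big(\chi^{(l)}(\mathbf u),\mathrm{AGG}^{(l)}(\{\!\{\chi^{(l)}(\mathbf v)\mid\mathbf v\in\mathcal N(\mathbf u)\}\!\})\big).$$

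MPNNs take $\mathcal N(x)=\{y\mid E(x,y)\}$. NBFNet, as modeled by Xu, takes $\mathcal N(x,y)=\{(x,z)\mid E(y,z)\}$. A *readout* is a final AGG gate of order $0$ that aggregates over all nodes.

## 3 LOGICAL EXPRESSIVITY OF AGGREGATE-COMBINE NETWORKS

### 3.1 EQUIVALENT LOGIC SETS

Following Xu, let $\Phi_i$ be the closure under $\neg$ and $\wedge$ of the following *generators*:

- at an INIT gate, the formulas that define atomic types of order $r_i$;
- at a COM gate, the members of $\Phi_j\cup\Phi_k$;
- at an AGG gate, the formulas $\exists^{\ge m}\mathbf v\,(\varphi(\mathbf v)\wedge\nu_i(\mathbf u,\mathbf v))$ with $\varphi\in\Phi_j$ and $m\ge1$.

Put $\Phi=\Phi_K$. A function $\chi\in\mathcal X$ *captures* a formula *on* a class $\mathcal G$ of graphs if the two agree on every tuple of every graph in $\mathcal G$.

**Definition 1.** $\Phi$ is an *equivalent logic set* of $\mathcal X$ over $\mathcal G$ if the following hold.

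- **(E1)** Every $\varphi\in\Phi$ has order $r_K$.
- **(E2)** Every $\varphi\in\Phi$ is captured on $\mathcal G$ by some $\chi\in\mathcal X$.
- **(E3)** An FOC formula is captured on $\mathcal G$ by some $\chi\in\mathcal X$ if and only if it is equivalent on $\mathcal G$ to a member of $\Phi$.
- **(E4)** For every $\chi\in\mathcal X$ and $N\ge1$, some $\varphi\in\Phi$ agrees with $\chi$ on all graphs with at most $N$ nodes.
- **(E5)** Two tuples in finite graphs are separated by a member of $\mathcal X$ if and only if they are separated by a member of $\Phi$.

Xu's Theorem 3 asserts these conditions when $\mathcal G$ is the class of finite graphs. Its phrase "is in $\Phi$" has to be read up to equivalence, as we do in (E3).

### 3.2 THE MAIN THEOREM

**Theorem 2.** *Fix any scheme.*

1. *(E1), (E2), (E4), (E5) and the "if" direction of (E3) hold over every class of countable graphs, and in particular over the finite graphs.*
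2. *All five conditions hold over the class of all countable graphs. More generally, they hold over the class of countable graphs that satisfy any given set $T$ of first-order sentences.*

*Remark.* The proof turns on one network for each $n$, which remembers everything except multiplicities above $n$. It has finitely many outputs, and they carry exactly the information in the formulas of $\Phi$ that count up to $n$. If a formula is not equivalent to a member of $\Phi$, then for each $n$ it separates two tuples that this network confuses. Compactness turns these pairs into a single pair that every network confuses.

## 4 IMPLICATIONS FOR FINITE GRAPHS

### 4.1 WHY A CORRECTION IS NEEDED

**Proposition 3.** *Over finite graphs, the "only if" direction of (E3) fails for (a) MPNNs with any number $L\ge1$ of layers followed by a readout, and (b) NBFNet with any number $L\ge2$ of layers.*

The counterexample in (a) is the sentence "the graph is complete". A network checks it by comparing each degree with the number of nodes. A formula of $\Phi$ has a largest counting threshold, and so cannot tell one large clique from two. Part (b) shows that forbidding global aggregation does not help. Enlarging $\Phi$ to a full finite-variable logic does not help either.

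**Proposition 4.** *There is a single scheme with the following property. For every $k$, one of its networks captures on finite graphs a first-order sentence that is not equivalent on finite graphs to any $k$-variable sentence with counting quantifiers $\exists^{\ge m}x$.*

### 4.2 WHAT REMAINS TRUE

A network is *bounded* if, for some $n$, its aggregation functions are unaffected by lowering all multiplicities above $n$ to $n$. A graph is *pseudofinite* if it satisfies every first-order sentence that holds in all finite graphs. In particular, finite graphs are pseudofinite.

**Corollary 5.** *For any scheme and any FOC formula $\psi$, the following are equivalent.*

1. *$\psi$ is equivalent on finite graphs to a member of $\Phi$.*
2. *Some bounded network captures $\psi$ on finite graphs.*
3. *Some network captures $\psi$ on countable pseudofinite graphs.*

*Moreover, all five conditions hold over finite graphs if $\mathcal X$ is restricted to bounded networks.*

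This locates the error in Xu (2025). Lemma 25 there claims that a formula captured by a network is captured by a bounded one, which Proposition 3 and Corollary 5 refute. The proof of that lemma evaluates the formula on a tree obtained by unrolling the neighborhoods $\mathcal N_i$, but such a tree need not be the neighborhood structure of any graph. For MPNNs the unrolling is legitimate, and we recover the known result.

**Proposition 6** (Barceló et al., 2020; Otto, 2019). *For $L$-layer MPNNs without readout, all five conditions hold over finite graphs.*

## 5 LIMITATION AND CONCLUSION

**Limitation.** The "only if" direction in Theorem 2 assumes agreement on infinite graphs as well as finite ones, and Proposition 3 shows that this assumption cannot simply be dropped. We do not characterize all first-order formulas that unbounded networks capture on finite graphs. Like the original, the theorem concerns arbitrary functions, not a particular neural parametrization.

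**Conclusion.** Counting up to a threshold accounts for every assertion of Xu's theorem except one implication. That implication is a compactness statement. It holds for every architecture over countable graphs, and it fails for common architectures over finite ones.

## REFERENCES

P. Barceló, E. V. Kostylev, M. Monet, J. Pérez, J. Reutter, and J. P. Silva. The logical expressiveness of graph neural networks. *ICLR*, 2020.

J. van Benthem, B. ten Cate, and J. Väänänen. Lindström theorems for fragments of first-order logic. *Logical Methods in Computer Science*, 5(3), 2009.

B. Cuenca Grau, E. Feng, and P. A. Wałęga. The correspondence between bounded graph neural networks and fragments of first-order logic. arXiv:2505.08021, 2025.

M. Funk and D. Kojelis. Towards understanding the expressive power of GNNs with global readout. arXiv:2604.22870, 2026.

S. P. Hauke and P. A. Wałęga. Aggregate-combine-readout GNNs are more expressive than logic C². arXiv:2508.06091, 2025.

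A. Kuusisto and C. Lutz. Where modal logic meets machine learning: Graph neural networks. arXiv:2612.02011, 2026.

P. Lindström. On extensions of elementary logic. *Theoria*, 35:1–11, 1969.

H. Luo and J. Virtema. Unifying approach to uniform expressivity of graph neural networks. arXiv:2602.18409, 2026.

M. Otto. Graded modal logic and counting bisimulation. arXiv:1910.00039, 2019.

M. de Rijke. A note on graded modal logic. *Studia Logica*, 64:271–283, 2000.

B. Rossman. On the constant-depth complexity of k-clique. *STOC*, 2008.

T. Xu. Towards a complete logical framework for GNN expressiveness. *ICLR*, 2025.

## A RELATED WORKS

**Counting up to a threshold.** The colors used below are a known device. They correspond to the threshold-graded bisimulation types of Otto (2019) and to the bounded Weisfeiler–Leman colors of Hauke & Wałęga (2025). Cuenca Grau et al. (2025) match bounded GNNs with modal and two-variable logics. Luo & Virtema (2026), whose framework is the closest to Xu's in generality, do the same for aggregation over templates. The equivalence of items 1 and 2 in Corollary 5 is the analogue of these results, and is also implicit in Xu (2025). Those two works pass through bisimulations, characteristic formulas and a separate simulation of formulas by networks. Since our functions are arbitrary, the coloring is itself a network, and Lemma 7 serves for both translations.

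**Characterization theorems.** For graded modal logic, de Rijke (2000) treats arbitrary structures by compactness and saturation, and Otto (2019) treats finite ones by locality and games. Our proof of Proposition 6 is Otto's, without the locality step, which a fixed number of layers makes unnecessary. The idea of naming an equivalence in the language and then passing to a countable model comes from Lindström (1969); see van Benthem et al. (2009) for its use on fragments of first-order logic. We apply it gate by gate, which avoids saturation and handles all schemes at once.

**GNNs with readout.** Barceló et al. (2020) show that networks with global readout capture two-variable counting logic on finite undirected graphs, which already exceeds the corresponding $\Phi$. Proposition 3(a) is a small instance of this known phenomenon. Hauke & Wałęga (2025) go beyond two variables by recognizing linear orders from degrees, and Funk & Kojelis (2026) do so with sum aggregation. Proposition 4 combines Hauke and Wałęga's idea with the lower bound of Rossman (2008). Kuusisto & Lutz (2026) survey the area.

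## B PROOF

### B.1 PROOF OF THEOREM 2

For $n\ge1$, define the *$n$-color* $c_i^n(\mathbf u)$, an element of a finite set $C_i^n$, as follows.

- At an INIT gate, $c_i^n(\mathbf u)=\mathbf{atp}(\mathbf u)$, and $C_i^n$ is the set of atomic types of order $r_i$.
- At a COM gate, $c_i^n(\mathbf u)=(c_j^n(\mathbf u),c_k^n(\mathbf u))$, and $C_i^n=C_j^n\times C_k^n$.
- At an AGG gate, $C_i^n$ is the set of maps $C_j^n\to\{0,\dots,n\}$, and
$$c_i^n(\mathbf u)(a)=\min\big(n,\ |\{\mathbf v\in\mathcal N_i(\mathbf u)\mid c_j^n(\mathbf v)=a\}|\big).$$

Let $\Phi_i^n$ be the part of $\Phi_i$ built with thresholds $m\le n$ at all AGG gates. Thus $\Phi_i=\bigcup_n\Phi_i^n$.

**Lemma 7.** *The properties defined by formulas of $\Phi_i^n$ are exactly the properties "$c_i^n(\mathbf u)\in A$" with $A\subseteq C_i^n$.*

Now take two graphs $G,H$, and for each gate $i$ an equivalence relation $\sim_i$ on the disjoint union $\mathcal V_G^{r_i}\sqcup\mathcal V_H^{r_i}$. Call this family *$n$-stable* if $\mathbf u\sim_i\mathbf u'$ implies:

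- at an INIT gate, $\mathbf{atp}(\mathbf u)=\mathbf{atp}(\mathbf u')$;
- at a COM gate, $\mathbf u\sim_j\mathbf u'$ and $\mathbf u\sim_k\mathbf u'$;
- at an AGG gate, $\min(n,|\mathcal N_i(\mathbf u)\cap B|)=\min(n,|\mathcal N_i(\mathbf u')\cap B|)$ for every class $B$ of $\sim_j$.

Equality of $n$-colors is $n$-stable by definition. An $n$-stable family is also $m$-stable for all $m\le n$.

**Lemma 8.** *Suppose $G,H$ are countable and $(\sim_i)$ is $n$-stable for every $n$. Then, in every network, $\mathbf u\sim_i\mathbf u'$ implies $\chi_i(\mathbf u)=\chi_i(\mathbf u')$.*

The lemmas are proved in B.2 and B.3. We now verify the five conditions.

**(E1).** This holds by construction.

**(E2), and "if" in (E3).** Let $\varphi\in\Phi_K^n$. By Lemma 7, it defines "$c_K^n(\mathbf u)\in A$" for some $A$. The functions $c_1^n,\dots,c_K^n$ form a network. Composing its last function with the indicator of $A$ gives a member of $\mathcal X$ that captures $\varphi$ on all countable graphs.

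**(E4).** Take $n=N^{\max_i r_i}$. In a graph with at most $N$ nodes, every neighborhood has at most $n$ elements. On any two such graphs, equality of $n$-colors is therefore $m$-stable for every $m$. By Lemma 8, on graphs with at most $N$ nodes $\chi$ is a function of $c_K^n$. Lemma 7 supplies $\varphi$.

**(E5).** A separating formula gives a separating network by (E2). A separating network gives a separating formula by (E4), with $N$ the size of the larger graph.

**"Only if" in (E3).** Let $\mathcal G$ be the class of countable graphs satisfying $T$. Suppose that $\chi$ captures $\psi$ on $\mathcal G$, but that $\psi$ is equivalent on $\mathcal G$ to no member of $\Phi$. By Lemma 7, there is no $n$ for which $\psi$ is a function of $c_K^n$ on $\mathcal G$. So for every $n$ there are graphs $G_n,H_n\in\mathcal G$, with tuples $\mathbf a_n$ and $\mathbf b_n$, such that

$$G_n\models\psi(\mathbf a_n),\qquad H_n\models\neg\psi(\mathbf b_n),\qquad c_K^n(\mathbf a_n)=c_K^n(\mathbf b_n).$$

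Use a two-sorted language that describes two graphs $G,H$, a tuple of constants $\mathbf a$ in $G$, a tuple of constants $\mathbf b$ in $H$, and relations $\sim_1,\dots,\sim_K$. Each $\sim_i$ is represented by four symbols of arity $2r_i$, one for each placement of its two arguments in $G$ or $H$. (For $r_i=0$ these are propositional symbols.) Consider the sentences that say:

1. $G$ and $H$ are labeled graphs satisfying $T$, and each $\sim_i$ is an equivalence relation;
2. $G\models\psi(\mathbf a)$, $H\models\neg\psi(\mathbf b)$, and $\mathbf a\sim_K\mathbf b$;
3. the family $(\sim_i)$ is $n$-stable, with one sentence for each $n\ge1$.

These are first-order. In particular, the AGG condition in item 3 says that, for all $\mathbf u\sim_i\mathbf u'$, all $\mathbf w$ and each $m\in[n]$,

$$\exists^{\ge m}\mathbf v\,(\nu_i(\mathbf u,\mathbf v)\wedge\mathbf v\sim_j\mathbf w)\ \leftrightarrow\ \exists^{\ge m}\mathbf v\,(\nu_i(\mathbf u',\mathbf v)\wedge\mathbf v\sim_j\mathbf w).$$

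There is one conjunct for each placement of $\mathbf u,\mathbf u',\mathbf w$ in the two graphs. The tuple $\mathbf v$ ranges over the graph of $\mathbf u$ on the left and over the graph of $\mathbf u'$ on the right.

Any finitely many of these sentences hold in $(G_n,H_n,\mathbf a_n,\mathbf b_n)$ for large $n$, with $\sim_i$ interpreted as equality of $c_i^n$. Hence they all hold in some countable model. In that model $G,H\in\mathcal G$, so $\chi(\mathbf a)=\mathbf{true}$ and $\chi(\mathbf b)=\mathbf{false}$. But Lemma 8 gives $\chi(\mathbf a)=\chi(\mathbf b)$, a contradiction. $\square$

### B.2 PROOF OF LEMMA 7

We use induction on $i$. Both families of properties are closed under Boolean operations, and $C_i^n$ is finite. It therefore suffices to show that each generator depends only on the color, and that each single color is definable.

At an INIT gate this is immediate. At a COM gate, a generator depends on one coordinate of the color, and the color $(a,b)$ is defined by the conjunction of the formulas for $a$ and $b$.

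At an AGG gate we use the identity

$$\min\Big(n,\sum_a t_a\Big)=\min\Big(n,\sum_a\min(n,t_a)\Big).\tag{1}$$

Suppose $\varphi$ defines "$c_j^n(\mathbf v)\in A$" and $m\le n$. By (1), the generator $\exists^{\ge m}\mathbf v\,(\varphi\wedge\nu_i)$ holds exactly when $\sum_{a\in A}c_i^n(\mathbf u)(a)\ge m$. So it depends only on the color. Taking $A=\{a\}$ shows that each statement "$c_i^n(\mathbf u)(a)\ge m$", for $a\in C_j^n$ and $m\in[n]$, is definable. Each color is defined by a conjunction of these finitely many statements and their negations. $\square$

### B.3 PROOF OF LEMMA 8

We use induction on $i$. The INIT and COM cases are immediate. At an AGG gate, let $\mathbf u\sim_i\mathbf u'$ and let $B$ be a class of $\sim_j$. By stability for every $n$, the countable sets $\mathcal N_i(\mathbf u)\cap B$ and $\mathcal N_i(\mathbf u')\cap B$ either have the same finite size or are both countably infinite. Hence there is a bijection $\mathcal N_i(\mathbf u)\to\mathcal N_i(\mathbf u')$ that preserves $\sim_j$-classes. By induction it preserves $\chi_j$, so $\mathrm{AGG}_i$ receives the same multiset at $\mathbf u$ and at $\mathbf u'$. $\square$

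### B.4 PROOF OF PROPOSITION 3

By Lemma 7, it suffices in each case to give a captured formula that, for every $n$, separates two tuples of the same $n$-color. Let $G_n$ be the complete loopless graph on $n+1$ nodes, and let $H_n$ consist of two disjoint copies of $G_n$. All graphs in the examples use a single node label and a single edge label.

**(a)** Let $\psi=\forall x\forall y\,(E(x,y)\leftrightarrow x\ne y)$. The first layer stores $-1$ at a node with a loop, and the out-degree at any other node. Later layers copy this value. The readout accepts a finite multiset $M$ exactly when all its elements equal $|M|-1$. This network captures $\psi$ on finite graphs.

All nodes of $G_n$ and $H_n$ have the same atomic type and exactly $n$ neighbors. By induction, they all have the same $n$-color at every gate before the readout. Both graphs have at least $n$ nodes, so their $n$-colors at the readout also agree. Only $G_n$ satisfies $\psi$.

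**(b)** Put $S(x)=\{z\ne x\mid E(x,z)\}$. Let $\psi(x,y)$ say that $x=y$ and that $S(x)$ induces a complete loopless graph. The type $\mathbf{atp}(x,z)$ reveals whether $z=x$, whether $z\in S(x)$, and whether $z$ has a loop. So the first layer can store this type at $(x,z)$, together with $d(x,z)=|\{w\in S(x)\mid E(z,w)\}|$. The second layer rejects pairs of distinct nodes. It accepts $(x,x)$ exactly when every $z\in S(x)$ is loopless and has $d(x,z)=|S(x)|-1$. Later layers copy the answer. This network captures $\psi$ on finite graphs.

Add to each of $G_n$ and $H_n$ a node $p$, joined in both directions to all other nodes. For $z\ne p$, the neighbors of $(p,z)$ are $(p,p)$ and exactly $n$ pairs $(p,w)$ with $w\ne p$. The pair $(p,p)$ has at least $n$ neighbors, all of the latter form. By induction on gates, the $n$-color of $(p,z)$ depends only on whether $z=p$, and not on the graph. Yet $\psi(p,p)$ holds only in the first graph. $\square$

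### B.5 PROOF OF PROPOSITION 4

We use the following theorem of Rossman (2008): *for fixed $s$, constant-depth circuits of unbounded fan-in that decide whether an $N$-node graph has an $s$-clique have size $\omega(N^{s/4})$.*

Take two edge labels, red and blue. The scheme first computes the out-degree $d(x)$. It then computes the multisets $R(x)$ and $B(x)$ of values of $d$ on the red and the blue out-neighbors of $x$. Finally it reads out the triples $(d(x),R(x),B(x))$. If the out-degrees are pairwise distinct, they name the nodes, and the readout can reconstruct the edge-labeled graph.

Let $\psi_s$ say that $E$ is a strict linear order and that some $s$ nodes have only red edges among them. In a finite strict linear order the out-degrees are distinct. So a network captures $\psi_s$ on finite graphs: it rejects if an out-degree repeats, and otherwise evaluates $\psi_s$ on the reconstructed graph.

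Suppose $\psi_s$ is equivalent on finite graphs to a $k$-variable sentence with counting. On an ordered undirected graph $(V,<,F)$, read $E$ as $<$, call an edge red if its ends are $F$-adjacent and blue otherwise, and give all nodes one label. This substitution yields a $k$-variable sentence with counting which says that $F$ has an $s$-clique.

One new variable $z$ removes the counting. Working from the inside out, replace $\exists^{\ge m}x\,\alpha$ by $\exists x\,\alpha_m$, where

$$\alpha_1=\alpha,\qquad \alpha_{t+1}=\alpha\wedge\exists z\,\big(z<x\wedge\exists x\,(x=z\wedge\alpha_t)\big).$$

The result is a first-order sentence with $k+1$ variables. Taking one gate for each subformula and each assignment of the variables in $[N]$ gives constant-depth circuits for $s$-clique with $O(N^{k+2})$ gates and wires. For $s=4(k+2)$ this contradicts Rossman's theorem. $\square$

### B.6 PROOF OF COROLLARY 5

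The network constructed for (E2) is bounded, so 1 implies 2. Conversely, take a network with bound $n$. By induction on $i$, each $\chi_i$ is a function of $c_i^n$. Indeed, at an AGG gate, (1) shows that the capped multiplicities of the colors determine the capped multiplicities of the values of $\chi_j$. Lemma 7 then gives 1.

Let $T$ be the set of sentences true in all finite graphs. If $\psi$ and $\varphi$ agree on finite graphs, then $\forall\mathbf u\,(\psi\leftrightarrow\varphi)$ belongs to $T$. Hence two formulas agree on finite graphs exactly when they agree on the countable models of $T$. Theorem 2, applied to $T$, shows that 1 and 3 are equivalent.

For bounded networks over finite graphs, (E2) and (E3) follow from the equivalence of 1 and 2. Conditions (E1) and (E4) are inherited, and (E5) follows from (E2) and (E4) as before. $\square$

### B.7 PROOF OF PROPOSITION 6

Only the "only if" direction of (E3) remains. Let an $L$-layer MPNN capture $\psi(x)$ on finite graphs. Write $\psi$ as an ordinary first-order formula of quantifier rank at most $q$, where $q\ge1$. The *$q$-type* of a rooted graph is the set of formulas of rank at most $q$ that its root satisfies.

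Define a finite rooted graph $U_l(u)$ as follows. Its root has atomic type $\mathbf{atp}(u)$, including any loop. If $l>0$, then for each $v\in\mathcal N(u)\setminus\{u\}$ we add a fresh copy of $U_{l-1}(v)$, called a *branch*, and an edge with a fixed label from the root to the root of that branch.

No edge leaves a branch, and the root is its own neighbor exactly when $u$ is. So, by induction on $l$, the value of $\chi^{(l)}$ at the root of $U_m(u)$ equals $\chi^{(l)}(u)$ for all $m\ge l$. Hence $\psi$ holds at $u$ exactly when it holds at the root of $U_L(u)$.

The $q$-type of such a rooted graph is determined by the atomic type of its root and the number, capped at $q$, of branches of each $q$-type. To see this, play the $q$-round Ehrenfeucht–Fraïssé game. Duplicator answers a root with a root. When Spoiler enters an unused branch, she pairs it with an unused branch of the same $q$-type on the other side. One exists because fewer than $q$ pairs have been formed. Within each pair she follows a winning strategy for the two rooted branches.

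We claim that the $(q+1)$-color of $u$ after layer $l$ determines the $q$-type of $U_l(u)$. This is clear for $l=0$. For $l>0$, the color records $\mathbf{atp}(u)$, the previous color of $u$, and the multiplicities up to $q+1$ of the previous colors in $\mathcal N(u)$. It therefore determines their multiplicities up to $q$ in $\mathcal N(u)\setminus\{u\}$. The claim follows from the induction hypothesis, (1) and the preceding paragraph.

So on finite graphs $\psi$ is a function of $c_K^{q+1}$, and Lemma 7 completes the proof. $\square$
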